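# A Sharp Action-Graph Threshold for Verifying Leads-To Properties on Symmetric Uni-Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how simple the action graph of a protocol can be while the verification of leads-to properties $R\leadsto Q$ stays undecidable. The protocols are symmetric, deterministic and self-disabling, they run on unidirectional rings (uni-rings) of all sizes under interleaving semantics, and $R$ and $Q$ are conjunctive predicates. The *depth* of an action graph with disjoint cycles is the largest number of cycles that one walk can visit. First, we show that verification under no fairness is undecidable at depth two, even if every cycle is a self-loop. Then, we show that it is decidable at depth at most one. For the question whether a deadlock outside $Q$ is reachable from $R\setminus Q$, the threshold is one level higher: it is decidable at depth at most two and undecidable at depth three. The higher threshold also holds for leads-to under global fairness when every cycle is a self-loop. By contrast, when every cycle is a self-loop, $\mathit{true}\leadsto Q$ can be verified in polynomial time at every depth.

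## 1 Introduction

This paper locates the point at which leads-to verification on symmetric uni-rings becomes undecidable. Ebnenasir [5] observed that the problem is undecidable for deterministic, self-disabling processes. He also proposed a synthesis algorithm whose outputs have a very simple *action graph*, namely a tree directed towards a root with a self-loop. His soundness argument rests on this shape. It is natural to ask how much more general the shape can be before correctness can no longer be decided, and how much of the difficulty is due to livelocks.

Existing results leave both questions open. The undecidability theorem of [5] is inherited from the undecidability of livelock-freedom from arbitrary states [13]. Deadlock-freedom from arbitrary states is decidable [7]. If every cycle of the action graph is a self-loop, then convergence from arbitrary states is easy to check (Proposition 5.2). A lower bound for such graphs must therefore come from the initial predicate $R$, which is what distinguishes leads-to from convergence.

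We answer both questions exactly in terms of the depth of the action graph. The trees of [5] have depth one. In the table, a protocol is *loop-only* if every cycle of its action graph is a self-loop.

| Question | Depth $\le1$ | Depth $\le2$ | Depth $\le3$ |
|---|---|---|---|
| $R\leadsto Q$, no fairness | decidable | undecidable | undecidable |
| Deadlock outside $Q$ reachable from $R\setminus Q$ | decidable | decidable | undecidable |
| $R\leadsto Q$, global fairness, loop-only protocols | decidable | decidable | undecidable |
| $\mathit{true}\leadsto Q$, no fairness, loop-only protocols | polynomial | polynomial | polynomial |

All the undecidability results hold for loop-only protocols. As in [5], the domain of a process is part of the input and does not depend on the ring size.

The obstacle to a lower bound is that the scheduler can make a process miss values of its predecessor without leaving a trace. We overcome it by counting. Every process has to be painted twice, and the ring contains exactly enough paint, so a successful computation cannot have wasted any. The decision procedures use the same losses in the opposite way: they allow a counterexample to be cut and pumped.

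**Organization.** Section 2 defines the model and represents computations by diagrams. Section 3 proves the lower bounds, and Section 4 the matching decidability results. Section 5 studies three special cases. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

**Definition 2.1 (Protocol).** A protocol consists of a set $\Sigma$ of $M$ values and a partial function $\delta:\Sigma^2\to\Sigma$. It is *self-disabling*: if $\delta(a,b)=c$, then $\delta(a,c)$ is undefined. In particular, $c\ne b$.

A state of the ring of size $N\ge2$ is a word $s\in\Sigma^{\mathbb Z_N}$. Process $i$, also called *cell* $i$, is enabled if $\delta(s_{i-1},s_i)$ is defined. Its move replaces $s_i$ by that value. A *deadlock* is a state with no enabled process. A *computation* is a sequence of single moves that is infinite or ends in a deadlock. We picture indices as increasing to the right.

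**Definition 2.2 (Action Graph and Depth).** The action graph has vertex set $\Sigma$ and an arc $a\to c$ whenever $\delta(a,b)=c$ for some $b$. We ignore the labels $b$ used in [5]. If every vertex lies on at most one simple cycle, counting self-loops, the *depth* is the largest number of cycles visited by a walk. Otherwise the depth is infinite.

At finite depth, a walk that leaves a cycle never returns to it, and a walk contains at most $M$ vertices that lie on no cycle.

**Definition 2.3 (Leads-To).** Relations $r,q\subseteq\Sigma^2$ define the conjunctive predicates $R=\forall i:r(s_{i-1},s_i)$ and $Q=\forall i:q(s_{i-1},s_i)$. A protocol satisfies $R\leadsto Q$ if, for every $N$, every computation that starts in $R$ contains a state in $Q$.

A computation that starts in $R\setminus Q$ is a *bad deadlock* if it ends outside $Q$. It is a *bad livelock* if it is outside $Q$ infinitely often.

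A bad deadlock or livelock may visit $Q$ on the way. On a larger ring, such visits can be avoided.

**Lemma 2.4.** *Some finite computation from $R$ avoids $Q$ iff there is a bad deadlock. Some infinite computation from $R$ avoids $Q$ iff there is a bad livelock.*

*Proof.* The forward implications are immediate. For the others, let $s,s'\notin Q$, and suppose that $m$ moves lead from $s$ to $s'$. Let $s^k$ denote $s$ repeated $k$ times. We claim that for all large $k$, the state $s'^k$ is reachable from $s^k$ through states outside $Q$.

On the ring of size $kN$, perform the $k$ copies of move $t$, for $t=1,\dots,m$. This leads from $s^k$ to $s'^k$. So does every reordering that preserves the order of moves at equal or adjacent cells.

Choose a pair $X'$ of adjacent cells violating $q$ in $s'^k$. Choose a pair $X$ violating $q$ in $s^k$ at distance more than $m$ from $X'$. First perform, for $t=1,\dots,m$, the copies of move $t$ within distance $m-t$ of $X'$. Then perform the remaining moves in their original order. This reordering is allowed. Its first part does not touch $X$, and its second part does not touch $X'$. This proves the claim.

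For a bad deadlock, apply the claim once. A bad livelock repeats a state outside $Q$, so apply the claim to the path to that state and to a cycle through it. ∎

We now unroll the ring to $\mathbb Z$ and split a computation into its propagations, which we call waves.

**Definition 2.5 (Diagram).** A diagram assigns to each $j\in\mathbb Z$ a word $w_j(j)\,w_j(j+1)\cdots w_j(e_j)$, where $j\le e_j\le\infty$. This word is *wave $j$*. It *covers* the cells $j,\dots,e_j$, and it is *trivial* if $e_j=j$.

The *history* $h_i$ lists the values $w_j(i)$ of the waves covering cell $i$, by decreasing $j$. Its first letter is the *initial value* $x_i=w_i(i)$. If $h_i$ is finite, its last letter is the *last value* $y_i$, which belongs to the *last wave at $i$*.

For $j<i$, wave $j$ *finds* in cell $i$ the value $v_j(i)=w_{j'}(i)$, where $j'$ is the least index above $j$ whose wave covers $i$. We require:

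- **(D1)** $w_j(i)=\delta(w_j(i-1),v_j(i))$ for $j<i\le e_j$.
- **(D2)** $\delta(y_{i-1},y_i)$ is undefined whenever $h_{i-1}$ is finite.

The write of $w_j(i)$ is *bad* if $(w_j(i-1),v_j(i))$ or $(w_j(i-1),w_j(i))$ violates $q$.

Every wave spells a walk in the action graph. Condition (D2) holds automatically when the same wave is last at $i-1$ and at $i$. A wave may end even though its next write is defined, provided that it is not last there. This is a collision in the sense of [5].

**Lemma 2.6.** *Every computation on the ring of size $N$ yields an $N$-periodic diagram with a trivial wave, in which $h_i$ lists the successive values of cell $i$. Every such diagram arises from a computation. An infinite computation is outside $Q$ infinitely often iff some wave makes infinitely many bad writes.*

*Proof.* Lift the computation to $\mathbb Z$, and link each written value to the value that was read from the left. By self-disabling, each occurrence of a value is read by at most one move of the right neighbor. The links therefore form chains, and each chain starts at an initial value. Values are read in the order in which they are written, so the chains do not cross. They are the waves, and (D1) and (D2) follow. The first move destroys an initial value that has not been read, which gives a trivial wave. If there is no move, all waves are trivial.

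Conversely, assume that wave $0$ is trivial. For $j<i\le e_j$, write $w_j(i)$ at time
$$i-j-(j\bmod N)/N .$$
This comes after the write of $w_j(i-1)$, and after the writes in cell $i$ by waves $j'>j$. It comes before the writes in cell $i-1$ by waves $j''<j$; for $j''=j-1$, use $j\not\equiv0\pmod N$. Equal times occur only for copies of the same move. By (D1) and (D2), we obtain a computation.

Finally, a bad write is preceded or followed by a state outside $Q$. In an infinite computation every cell moves infinitely often, so eventually all values on the ring belong to infinite waves. Let $(a,b)$ be adjacent values at such a time. The move that reads this $a$ is either the next move of the right cell, which overwrites $b$, or its latest move, which wrote $b$. Infinitely many states outside $Q$ thus give infinitely many bad writes. There are only $N$ waves up to translation. ∎

## 3 Undecidability of Verification

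The input of both problems below is $(\Sigma,\delta,r,q)$.

**Problem 3.1 (Verification of Leads-To).** Does the protocol satisfy $R\leadsto Q$?

**Problem 3.2 (Reachable Deadlock).** Is there a bad deadlock for some ring size?

**Theorem 3.3.** *Problem 3.1 is $\Pi^0_1$-complete for loop-only protocols of depth two. Problem 3.2 is $\Sigma^0_1$-complete for loop-only protocols of depth three.*

Membership follows by checking one ring size after another. For hardness, we reduce from the halting problem for two-counter machines started with zero counters, which is $\Sigma_1^0$-complete [15].

An instruction $u$ has a source location, a target location and an operation. A decrement requires a positive counter, and a zero test requires a zero counter. By inserting skips, we may assume the following:

- No instruction has equal source and target.
- Only skips enter the halting location.
- No instruction leads directly from the initial location to the halting location.

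Each instruction receives a weight $g(u)$.

| Operation | $\mathrm{inc}_1$ | $\mathrm{inc}_2$ | $\mathrm{dec}_1$ | $\mathrm{dec}_2$ | zero test or skip |
|---|---|---|---|---|---|
| $g(u)$ | 12 | 18 | 15 | 10 | 6 |
| $g(u)/30$ | $2/5$ | $3/5$ | $1/2$ | $1/3$ | $1/5$ |

The two counters will be the exponents of $2$ and $3$ in an integer that each instruction multiplies by $g(u)/30$.

**The protocol.** Every value has a *color*, which is *blank*, an instruction $u$, or *finished*. Waves come in the following *kinds* $\theta$. Each kind exists in two versions, distinguished by a parity bit, and the two versions count as different kinds.

- A *primer for $u$* has $\mathrm{old}(\theta)=\text{blank}$ and $\mathrm{new}(\theta)=u$.
- A *finisher for $u$* has $\mathrm{old}(\theta)=u$ and $\mathrm{new}(\theta)=\text{finished}$.
- An *inspector* has $\mathrm{new}(\theta)=\text{finished}$ and no old color.

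The values of kind $\theta$ are $\langle\theta,\mathrm{in}\rangle$, $\langle\theta,\mathrm{on}\rangle$ and, except for inspectors, $\langle\theta,1\rangle,\dots,\langle\theta,30\rangle$. The first is blank, and the others have color $\mathrm{new}(\theta)$.

Let $a$ have kind $\theta$. If $b$ also has kind $\theta$, then $\delta(a,b)$ is undefined. Otherwise it is given by the first applicable row below, and it is undefined if no row applies.

| $a$ | Color of $b$ | $\delta(a,b)$ |
|---|---|---|
| $\langle\theta,\mathrm{in}\rangle$ | blank | $\langle\theta,\mathrm{in}\rangle$ |
| $\langle\theta,\mathrm{in}\rangle$ or $\langle\theta,\mathrm{on}\rangle$ | $\mathrm{new}(\theta)$ | $\langle\theta,\mathrm{on}\rangle$ |
| $\langle\theta,\mathrm{in}\rangle$ or $\langle\theta,\mathrm{on}\rangle$ | $\mathrm{old}(\theta)$ | $\langle\theta,1\rangle$ |
| $\langle\theta,k\rangle$ with $k<30$ | $\mathrm{old}(\theta)$ | $\langle\theta,k+1\rangle$ |

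The last two rows are the *painting* moves. No other move changes a color, and a wave paints at most 30 cells.

There are also *start values*. They are blank, have no kind, and are never written. As the left argument of $\delta$, each start value acts as one of three letters:

- A *spacer* enables nothing.
- A *launcher* for $\theta$ acts as $\langle\theta,\mathrm{in}\rangle$.
- An *opener* for a primer $\theta$ acts as $\langle\theta,\mathrm{on}\rangle$.

A wave always finds a start value in its first step. Hence a nontrivial wave started by an opener begins painting immediately.

The protocol is self-disabling, since a wave never overwrites a value of its own kind. It is loop-only and has depth two.

**The predicate $R$.** A *group* is a launcher or an opener with spacers to its left. Let $u_1,\dots,u_T$ be a path of instructions from the initial location to the halting location, not necessarily executable. A *block* consists of the following parts, **from right to left**:

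1. *Rounds* $\rho=1,\dots,T$. Round $\rho$ has $n_\rho\ge1$ groups of length $g(u_\rho)$, each starting a primer for $u_\rho$. Its rightmost group uses an opener, and the others use launchers.
2. A nonempty sequence of groups that launch finishers. The group of a finisher for $u$ has length $30-g(u)$. The leftmost spacer of the block is replaced by the launcher of an inspector.

We require that $n_1$ is coprime to $6$. If $u_\rho$ tests the first counter for zero, we require $2\nmid n_\rho$. If it tests the second, we require $3\nmid n_\rho$. Parity bits are unconstrained.

The blocks form a regular language. Take a trim automaton for it, with one initial state that has no incoming transitions and one final state that has no outgoing transitions. Identify these two states. The start values are the transitions of the resulting automaton, each acting as the letter it reads. Let $r(a,b)$ hold iff $a$ and $b$ are consecutive transitions.

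A state in $R$ is a closed walk in the automaton. If the walk passes through the identified state, it is a cyclic concatenation of blocks. Otherwise its square is a factor of a block. In that case it cannot start both a primer and a finisher, because the finishers of a block lie to the left of its primers.

**Lemma 3.4.** *If a computation from $R$ makes every cell finished, then the machine halts.*

*Proof.* Both primers and finishers occur, so the initial state is a cyclic concatenation of blocks. Every cell is painted exactly twice, first with some color $u$ and then by a finisher for $u$.

Let $N_u$ cells receive color $u$. Let the ring contain $p_u$ primer groups and $f_u$ finisher groups for $u$. Then $p_u,f_u\ge N_u/30$, and therefore
$$N=\sum_u\bigl(g(u)\,p_u+(30-g(u))\,f_u\bigr)\ \ge\ \sum_u N_u=N .$$
Equality holds throughout. In particular, **every primer paints exactly 30 cells**.

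Pass to the diagram. Number the rounds of all blocks consecutively from right to left, and let $o_\rho$ be the position of the opener of round $\rho$. The *zone* of that round is the interval $Z_\rho=(o_{\rho+1},o_\rho]$. It consists of the cells of the round, together with the finisher groups if the round is the last of its block. By our assumptions on the machine, consecutive rounds have different instructions, also across blocks.

We claim that the primers of round $\rho+1$ paint only inside $Z_\rho$.

First, they paint only to the right of $o_{\rho+1}$. This is clear for the opener. A later primer finds, up to cell $o_{\rho+1}$, only start values and values of earlier primers of its round. By induction these are blank, so it stays in stage $\mathrm{in}$ up to that cell.

Second, they cannot cover cell $o_\rho+1$. The opener of round $\rho$ has already painted that cell. Its color is therefore $u_\rho$ or finished, and a primer for $u_{\rho+1}$ overwrites neither. This proves the claim.

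The zones partition the cells, and each cell is primed once. Hence $30\,n_{\rho+1}=|Z_\rho|$. Within a block, this gives
$$n_{\rho+1}=\frac{g(u_\rho)}{30}\,n_\rho\qquad(1\le\rho<T).\tag{1}$$
The exponents of $2$ and $3$ in $n_1$ are zero, and by (1) they change as the instructions prescribe. Decrements are legal because $n_{\rho+1}$ is an integer. Zero tests are legal by the definition of a block, and $u_T$ is a skip. Thus $u_1,\dots,u_T$ is a halting run. ∎

**Lemma 3.5.** *If the machine halts, then there is a periodic diagram with initial state in $R$ and a trivial wave, in which an inspector stays in stage $\mathrm{on}$ forever.*

*Proof.* Let $u_1,\dots,u_T$ be the halting run. Put $n_1=5^T$ and define the other $n_\rho$ by (1). They are integers and satisfy the conditions on blocks. From right to left, use $n_T$ finishers for $u_T$, then $n_{T-1}$ finishers for $u_{T-1}$, and so on. The sum in the length of the last zone telescopes:
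$$|Z_T|=g(u_T)\,n_T+\sum_{\rho=1}^T(30-g(u_\rho))\,n_\rho=30\,n_1 .$$
Let $Z_0$ be the last zone of the neighboring block on the right. Then $|Z_{\rho-1}|=30\,n_\rho$ for $1\le\rho\le T$.

Repeat this block periodically. Let the parities alternate along each round, along the finishers of each block, and from one inspector to the next. The waves of spacers are trivial, and the other waves are as follows.

- The $k$-th primer of round $\rho$ crosses the blank cells up to $o_\rho$. It then crosses the first $30(k-1)$ cells of $Z_{\rho-1}$, which have color $u_\rho$, and paints the next 30.
- The $k$-th finisher crosses the blank cells up to $o_T$. It then crosses $30(k-1)$ finished cells and paints the next 30. The zones $Z_{T-1},\dots,Z_0$ appear in this order, so these 30 cells have the color it needs.
- The inspector crosses the blank cells up to $o_T$, and then the finished zones $Z_{T-1},\dots,Z_0$. From there on it finds the $\mathrm{on}$ values of the previous inspector, and it continues forever.

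Each wave finds only start values, values of the preceding nontrivial wave, and, in the cells it paints, values left by waves of the old color or by blank stages of the preceding zone. An inspector also finds the values of the previous inspector. None of these values has the wave's own kind, so (D1) holds. Condition (D2) is vacuous. ∎

*Proof of Theorem 3.3.* **Depth two.** Let $q(a,b)$ be false iff $\delta(a,b)$ is defined and $a$ is a start value or is finished.

If the machine halts, Lemmas 3.5 and 2.6 give a bad livelock. By Lemma 2.4, $R\leadsto Q$ fails.

Conversely, suppose that a computation from $R$ avoids $Q$. All deadlocks lie in $Q$, so the computation is infinite. The colors are eventually constant in time. An infinite wave eventually stays on one self-loop, so all cells end with the same color. Start values disappear, so this color must be finished. By Lemma 3.4, the machine halts.

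**Depth three.** Keep only one kind $\iota$ of inspector. Add an *alarm* value $\omega$, with the actions
$$\delta(\langle\iota,\mathrm{on}\rangle,b)=\omega\quad\text{if $b\ne\omega$ is not finished},\qquad \delta(\omega,b)=\omega\quad\text{if } b\ne\omega .$$
No action overwrites $\omega$. The protocol is self-disabling and loop-only, and it has depth three. Let $q(a,b)$ be false iff either $a=\langle\iota,\mathrm{on}\rangle$, or $a$ is a start value and $\delta(a,b)$ is defined.

If the machine halts, use the diagram of Lemma 3.5, but end each inspector at the right end of $Z_0$. All last values are then $\langle\iota,\mathrm{on}\rangle$. This is a bad deadlock.

Conversely, a deadlock outside $Q$ contains $\langle\iota,\mathrm{on}\rangle$. In a deadlock, this value can be followed only by itself or by $\omega$, and $\omega$ only by $\omega$. Going around the ring shows that all cells hold $\langle\iota,\mathrm{on}\rangle$. Hence no alarm was ever written, and Lemma 3.4 applies. ∎

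## 4 Decidability of Verification

This section shows that neither depth in Theorem 3.3 can be lowered.

**Theorem 4.1.** *Problem 3.2 is decidable for protocols of depth at most two. Problem 3.1 is decidable for protocols of depth at most one.*

By Lemma 2.4, it suffices to detect bad deadlocks at depth at most two and bad livelocks at depth at most one. We reduce both tasks to regular properties of finite pieces of diagrams.

### 4.1 Strips

A *strip* consists of waves $0,\dots,m$, cut off at cell $m$, that satisfy (D1). It must also satisfy (D2) and $r(x_{i-1},x_i)$ for $0<i\le m$.

For nonempty words, write $a_0\cdots a_s\to b_0\cdots b_t$ if the following hold:

- $r(a_0,b_0)$ holds, and $\delta(a_s,b_t)$ is undefined.
- There are indices $0\le k_1<\dots<k_t\le s$ with $b_l=\delta(a_{k_l},b_{l-1})$ for $1\le l\le t$.

A strip is the same as a path $h_0\to\cdots\to h_m$ with $|h_0|=1$, together with a choice of these indices. We may also *mark* a bounded number of waves. Then $b_l$ inherits the marks of $a_{k_l}$, and $b_0$ may receive new marks.

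Write $h\preceq g$ if $h$ is a scattered subword of $g$ with the same first letter and the same last letter. Higman's lemma [12] says that every infinite sequence of words over a finite alphabet has a term that is a scattered subword of a later term. Passing to a subsequence with fixed first and last letters gives the same property for $\preceq$. Since additional letters can be skipped,
$$h\preceq g\ \text{ and }\ h\to h'\quad\text{imply}\quad g\to h'.\tag{2}$$

**Lemma 4.2.** *(a) It is decidable whether a given finite automaton accepts the word $h_0\#\cdots h_m\#$ for some marked strip.*

*(b) One can compute $K\ge M$ such that every unmarked strip with $m\ge K$ has indices $i<j\le K$ with $h_i\preceq h_j$.*

*Proof.* (a) This is the backward algorithm of [1, 9]. Let $U_n$ be the set of pairs $(z,h)$ with the following property: for some path $h\to g_1\to\cdots\to g_l$ with $l\le n$, the automaton accepts $g_1\#\cdots g_l\#$ from state $z$.

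The relation $\to$ is computed by a finite transducer, so each $U_n$ is effectively regular. By (2), it is upward closed in $h$. By Higman's lemma, the increasing sequence $(U_n)$ stabilizes. We detect this by testing $U_{n+1}=U_n$, and we then check the finitely many possible words $h_0$.

(b) The paths without such a pair form a finitely branching forest with finitely many roots and no infinite branch. The forest is finite and can be explored completely. ∎

Fix this $K$ and put $F=K!$. Every cycle length of the action graph divides $F$.

### 4.2 Livelocks at Depth One

**Lemma 4.3.** *At depth at most one, the existence of a bad livelock is decidable.*

*Proof.* An infinite walk reaches a cycle in fewer than $M$ steps and then stays on it. There are therefore finitely many infinite walks.

A *link* from an infinite walk $\tau$ to an infinite walk $\tau'$ consists of waves $0,\dots,L$, where $L\ge1$. Wave $0$ spells $\tau$, wave $L$ spells $\tau'$, and the waves between them are finite. We require (D1) for the waves below $L$, and $r(x_{i-1},x_i)$ for $0<i\le L$. This makes sense because the waves below $L$ find only values of the link.

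A periodic diagram with an infinite wave and with initial state in $R$ is exactly a cyclic concatenation of links. By Lemma 2.6, it is a bad livelock iff each of the following three features occurs in some link:

- two adjacent initial values that violate $q$;
- a trivial wave;
- infinitely many bad writes by wave $0$.

A link in such a diagram is determined by a strip with $m\ge L+M$, in which waves $0$ and $L$ cover $m$ and no wave between them does. Beyond $m$, the two waves follow their cycles. Their values at $m$ therefore determine whether (D1) continues to hold, and whether there are infinitely many bad writes.

By Lemma 4.2(a), we can decide whether a strip defines a link with given $\tau$, $\tau'$ and features. We obtain a finite graph on the infinite walks, whose arcs carry sets of features. It remains to search for a closed walk that carries all three. ∎

### 4.3 Deadlocks at Depth Two

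Assume from now on that the depth is at most two. A walk is *fresh* if it never leaves a cycle. A value is *low* if no cycle is reachable from it, except possibly the one on which it lies. Successors of low values are low. We shall use the following fact:

$(\ast)$ *A walk that is not fresh ends in a low value once it is prolonged by at least $M$ steps.*

Indeed, the prolongation meets a second cycle, and no third cycle can follow.

Suppose that the first $K+1$ letters of a word $\sigma$ exist and form a fresh walk. Then $\sigma^{+n}$ denotes the word obtained by inserting $nF$ further steps along the cycle after these letters. For all other words, put $\sigma^{+n}=\sigma$.

**Lemma 4.4 (Stretching).** *Suppose that wave $0$ of a strip spells $\sigma$, and that $\sigma^{+n}\ne\sigma$. Then there is a strip in which wave $0$ spells $\sigma^{+n}$, and in which everything from cell $K$ on is repeated $nF$ cells further to the right.*

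*Proof.* Take $i<j\le K$ with $h_i\preceq h_j$. The last letters of both histories belong to wave $0$ and are equal. Hence that wave follows its cycle from cell $i$ to cell $K$.

Embed $h_i$ in $h_j$ so that last letter goes to last letter. Then (2) gives a step $h_j\to h_{i+1}$ that continues wave $0$. Insert $nF/(j-i)$ additional copies of $h_{i+1},\dots,h_j$. ∎

Let $B>K$ be a computable constant, to be fixed in the proof of Lemma 4.7.

**Definition 4.5 (Certificate).** A certificate is a strip with a marked wave $L$ that covers $m$ and satisfies the following conditions.

- **(C1)** Wave $L$ spells a prefix of some $\sigma^{+n}$, where $\sigma$ is a prefix of wave $0$ with at most $B$ letters.
- **(C2)** Strictly between $\max(K,e_0)$ and $L$ lie a trivial wave, two adjacent initial values violating $q$, and a distinguished cell $c$. Strictly between $c+M$ and $L$ lie two adjacent last values violating $q$.
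- **(C3)** Either $L$ is the last wave at $m$, or $y_m$ is low, $y_c=y_m$, and $c\equiv m-L\pmod F$.

A finite automaton can check these conditions by storing $\sigma$ and counting modulo $F$. By Lemma 4.2(a), the existence of a certificate is decidable.

**Lemma 4.6 (Soundness).** *If a certificate exists, then there is a bad deadlock.*

*Proof.* Stretching preserves (C2) and (C3). By Lemma 4.4, we may therefore assume that wave $L$ spells a prefix of wave $0$. In particular, $m-L\le e_0$.

Repeat waves $0,\dots,L-1$ with period $L$. In the strip, these waves find only values of waves with index at most $L$. The new wave $L$ agrees with the old one up to cell $m$. Hence (D1) holds. The initial state lies in $R\setminus Q$, and there is a trivial wave.

All waves of negative index end by cell $m-L$. The last values on $(m-L,m]$ are therefore those of the strip. Up to translation, (D2) can fail only at the pair of cells $(m-L,\,m-L+1)$.

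Suppose that $L$ was the last wave at $m$. Then no wave of negative index covers $m-L$. That pair also has the same last values as in the strip, and (D2) holds.

Otherwise, the last value at $m-L$ is the low value $y_m$. Prolong the last wave at $m-L$ as long as $\delta$ is defined, and do the same for all its translates. This wave cannot follow a cycle up to cell $c$. If it did, (C3) would make it write $y_m$ over $y_c=y_m$, whereas every move changes a value. So by cell $c$ it has ended, or it can reach no cycle. In either case it ends before $c+M$. The prolongation is last in every cell that it enters, so (D1) is preserved, and (D2) now holds.

In both cases, the pair of last values in (C2) is untouched. Lemma 2.6 gives a bad deadlock. ∎

**Lemma 4.7 (Completeness).** *For a suitable computable $B$, every instance with a bad deadlock has a certificate.*

*Proof.* Take the $N$-periodic diagram of a bad deadlock. All its waves are finite. Call wave $t$ *exposed* if $e_j<e_t$ for all $j<t$. The exposed waves are exactly those that are last at some cell. Discarding all waves to the left of an exposed wave preserves (D1) and (D2) from that wave on.

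A pair $(t,i)$ is a *cut* if $t$ is an exposed wave covering $i$, and both of the following hold:

- The part of $t$ up to cell $i$ is fresh or has at most $B$ letters.
- Wave $t$ is last at $i$, or $y_i$ is low.

A cut yields a certificate. Translate so that $t=0$, let $L$ be a large multiple of $NF$, and put $m=L+i$. For $\sigma$, take the part of wave $0$ up to $i$ if it has at most $B$ letters, and its first $K+1$ letters otherwise. Choose $c\equiv i\pmod{NF}$ just beyond $\max(K,e_0)$. Periodicity gives (C2) and (C3).

**Step 1: the easy cases.** Suppose that at some cell $i$, no exposed wave covering $i$ is fresh up to $i$. Let $t$ be the first exposed wave with $t>i$. Put $i'=\max(t,i+M)$, and let $t'$ be the last wave at $i'$.

If $t'>i$, then $t'$ has at most $M$ letters up to $i'$, and $(t',i')$ is a cut. If $t'\le i$, then $y_{i'}$ is low by $(\ast)$. Moreover $e_t>e_{t'}\ge i'$, so $t$ covers $i'$ and has at most $M$ letters up to it. Then $(t,i')$ is a cut.

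We may thus assume that every cell is covered by an exposed wave that is fresh up to it. If some $y_i$ is low, we have a cut. The same is true if some wave is fresh up to a cell at which it is last.

In the remaining case, every exposed wave spells a word $\alpha z\beta$. Here $z$ is a nonempty walk along one cycle, the words $\alpha$ and $\beta$ avoid all cycles, and $\beta$ is nonempty. The wave is last only within $\beta$.

**Step 2: segments.** List the exposed waves as $\cdots<t_k<t_{k+1}<\cdots$, and put
$$\lambda_k=e_{t_k}-t_k,\qquad \ell_k=t_{k+1}-t_k .$$
We call $\lambda_k$ the length of $t_k$. Wave $t_{k+1}$ is last exactly on $(e_{t_k},e_{t_{k+1}}]$, and this interval has at most $M$ cells. Hence
$$\lambda_{k+1}-\lambda_k\le M-\ell_k<M.\tag{3}$$

The *type* of $t_k$ consists of $\alpha$, the first letter of $z$, $\beta$, and $\lambda_k\bmod F$. Type and length together determine the word that the wave spells. Let $H$ be a computable bound on the number of types, and put $W=(H+1)M$.

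The *segment* $S_k$ consists of the waves $t_k,\dots,t_{k+1}$, and its width is $\ell_k$. All its waves except $t_{k+1}$ end by cell $e_{t_k}$, so they find only values of the segment. Condition (D2) at the end of $t_k$ also involves only this segment. Segments can therefore be concatenated whenever their shared waves spell the same word.

There is a computable $\Lambda\ge K+M$ with the following property. *If $\ell_k\le W$ and $\lambda_{k+1}>\Lambda$, then $S_k$ can be shortened. Both outer waves lose $F$ letters and keep their types. The initial values, the trivial waves, and the last values on $[e_{t_k},e_{t_{k+1}}]$, up to translation, are preserved.*

To see this, call a cell irregular if some wave of the segment ends there, lies on no cycle there, or leaves a cycle there. There are at most $(W+1)(M+3)$ irregular cells. The interval $[t_{k+1},e_{t_k}]$ has more than $\lambda_{k+1}-M$ cells. For large $\Lambda$, it contains $F$ consecutive regular cells $i,\dots,i+F-1$. The same waves of the segment cover $i$ and $i+F$, with the same values. Delete the cells $i+1,\dots,i+F$ from the segment.

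We now fix $B=\Lambda+2W$.

**Step 3: all widths are at most $W$.** Shorten all segments simultaneously and periodically, until some $\lambda_k\le\Lambda$. The result is again the diagram of a bad deadlock, and $(t_k,e_{t_k})$ is a cut in it.

**Step 4: some width exceeds $W$.** By (3), the sequence $(\lambda_k)$ drops by more than $HM$ at some step. It is periodic, so there are $a<b$ with $\lambda_b-\lambda_a\ge HM$. Choose them with $b-a$ minimal. Then
$$\lambda_a<\lambda_k<\lambda_a+HM\quad(a<k<b),\qquad \lambda_b<\lambda_a+W .$$
By (3), the segments $S_a,\dots,S_{b-1}$ all have width at most $W$.

Also by (3), the sequence $\lambda_a,\dots,\lambda_b$ reaches more than $H$ successive record values. Two records, at indices $f<f'$, have the same type. Their difference $\Delta=\lambda_{f'}-\lambda_f$ is a positive multiple of $F$ and is less than $W$.

If $\lambda_f<\Lambda+W$, then $(t_f,e_{t_f})$ is a cut. Otherwise, let $J\ge0$ be maximal with $\lambda_f-J\Delta\ge\Lambda+W$.

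For $1\le j\le J$, let $C_j$ be the chain $S_f\cdots S_{f'-1}$ with each segment shortened $j\Delta/F$ times. This is possible because all the original lengths in the chain exceed $\lambda_f-W$. The outer waves of $C_j$ have the type of $t_f$, and their lengths are $\lambda_f-j\Delta$ and $\lambda_f-(j-1)\Delta$.

We can therefore concatenate $C_J,C_{J-1},\dots,C_1$ and continue with the original diagram from wave $t_f$ on. The first wave of the result spells a word $\sigma$ with at most $B$ letters, whose first $K+1$ letters are fresh. Wave $t_f$ spells $\sigma^{+J\Delta/F}$.

Take for $L$ a distant translate of $t_f$, and for $m$ the end of that wave. Then (C1) holds, and $L$ is last at $m$. The periodic part supplies (C2). This is a certificate. ∎

*Proof of Theorem 4.1.* Lemmas 4.6 and 4.7, together with Lemma 4.2(a), decide Problem 3.2 at depth at most two. Adding Lemmas 4.3 and 2.4 decides Problem 3.1 at depth at most one. ∎

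## 5 Case Studies

### 5.1 Global Fairness

A computation is *globally fair* if every transition whose source state occurs infinitely often is taken infinitely often [10]. For unrestricted protocols, fairness does not make livelock-freedom decidable [5, Corollary 2.13]. For loop-only protocols, global fairness moves the threshold for leads-to by exactly one level.

**Corollary 5.1.** *For loop-only protocols under global fairness, verifying $R\leadsto Q$ is decidable at depth at most two and $\Pi_1^0$-complete at depth three.*

*Proof.* We show that every globally fair computation is finite. Suppose not, and consider the states that occur infinitely often. They are closed under moves.

Every infinite wave eventually stays on a self-loop, so every move from these states copies the predecessor's value. A move disables its own process and can enable only the successor. The number of enabled processes thus never increases, and it is constant on these states. Consequently, after each move the successor is enabled.

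Following one value around the ring now leads to a constant state with an enabled process. This is impossible, since copying would not change that process's value.

By Lemma 2.4, the property fails under global fairness iff there is a bad deadlock. Apply Theorems 3.3 and 4.1. ∎

### 5.2 Arbitrary Initial States

The lower bounds depend on the predicate $R$.

**Proposition 5.2.** *For loop-only protocols of any depth, $\mathit{true}\leadsto Q$ under no fairness is decidable in polynomial time.*

*Proof.* A deadlock outside $Q$ exists iff some pair violating $q$ lies on a closed walk of pairs on which $\delta$ is undefined, as in [7].

For livelocks, let $G$ have an arc $(a,b)$ whenever $\delta(a,b)=a$. In an infinite computation, eventually all moves are copies. By the last paragraph of the proof of Lemma 2.6, every adjacent pair is then an arc of $G$ or has the form $(a,a)$. These states are not constant. A bad livelock therefore requires a cycle of $G$ with an arc $(a,b)$ violating $q$, or with a vertex $a$ such that $(a,a)$ violates $q$.

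Conversely, let $a_1,\dots,a_k$ be such a cycle. The state $a_1a_1a_2a_2\cdots a_ka_k$ lies outside $Q$ and can be rotated forever. Both tests take polynomial time, and Lemma 2.4 completes the proof. ∎

### 5.3 Tree-Shaped Protocols

If the value written depends only on the predecessor's value, then the action graph has out-degree at most one, and hence depth at most one. Theorem 4.1 thus covers the tree-shaped protocols of [5], their disjoint unions, and all guarded versions of the rule $s_i:=s_{i-1}+1 \bmod M$.

Such a check is needed. In the Parity protocol of [5, Section 5.3], the state $(1,\dots,1)$ lies in $R\setminus Q$ and enables none of the listed actions. None of our proofs uses the synthesis claims of [5].

## 6 Related Work

Undecidability for parameterized rings goes back to Suzuki [16]. For the present model, Farahat and Ebnenasir [7] developed local reasoning about deadlocks, propagations and collisions. Klinkhamer and Ebnenasir [13] proved that livelock-freedom is $\Pi_1^0$-complete by a reduction from periodic tiling. More recently, Farahat [6] gave a polynomial-time sufficient test for livelock-freedom. These results on uni-rings concern arbitrary initial states.

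The closest result is Theorem 3.2 of [5], which deduces the undecidability of leads-to verification from [13] and places no restriction on the action graph. Theorem 3.3 strengthens it to the least possible depth. It also shows that the deadlock part of the problem is undecidable by itself. We know of no earlier classification by the shape of the action graph.

Several of our tools are borrowed. Lifting a computation to a covering ring follows Angluin [2]. Lemma 4.2 is the standard analysis of lossy channels and well-structured systems [1, 9]. Guillou, Mascle and Waldburger [11] connect chains of agents with lossy channels in a different model. The idea that a conserved budget rules out losses along a cycle comes from Mayr's work on lossy counter machines [14]. Encoding counters as exponents and instructions as fractions is due to Minsky [15] and Conway [4]. What we add is the two-coat construction, which enforces a budget with only two self-loops on each walk, and the cutting arguments of Section 4.

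Baburin et al. [3] show that one-way asynchronous cellular automata are not universal when the result must be the same under every schedule. Our reduction asks instead whether one successful schedule exists on some ring. Finkel and Praveen [8] show that reachability is NP-complete for FIFO machines with flat control graphs, regardless of depth. Here flatness constrains the individual propagations, and the depth matters.

## 7 Conclusions and Future Work

For deterministic, self-disabling uni-rings and conjunctive predicates, leads-to verification under no fairness is decidable as long as no walk of the action graph visits two cycles. Two self-loops in series make it undecidable. Reachable deadlock requires three, and so does leads-to for loop-only protocols under global fairness.

Our decision procedures rely on Higman's lemma, and we have not determined the complexity of the decidable cases. Corollary 5.1 also leaves open the threshold under global fairness when longer cycles are allowed, since a single propagation can then circulate forever.
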